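\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rec}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tG}{\mathrm{G}}
\newcommand{\tZ}{\mathrm{Z}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{A Direct Product Theorem for Gaussian Noisy Sums:\\ Population-Level Privacy Semantics under Independent Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual semantics of differential privacy bound what an attacker can learn about one named person. We bound how many people an attacker can succeed against in one release. Suppose that records are independent under the prior and that the release consists of sums over people with Gaussian noise added. For continuous noise and queries fixed in advance, we prove that the probability of succeeding against every member of a group is at most the product of the single-person bounds from Gaussian differential privacy, however the queries overlap. This is sharp, and it gives the binomial Chernoff bound for the number of successes. For fully adaptive queries, and for discrete Gaussian noise, the same holds with single-person bounds derived from the moment inequalities of zero-concentrated differential privacy. Exact statistics with $K$ possible values, such as the state totals of the 2020 Census, multiply the bounds by only $K$, even when they are published first and steer the queries. We deduce exponential tail bounds for the number of posterior-to-posterior breaches. Counterexamples show that neither the product rule nor its tolerance of exact statistics follows from the privacy definitions alone.
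\end{abstract}

\section{Introduction}\label{sec:intro}

The redistricting data of the 2020 United States Census were protected by adding discrete Gaussian noise to a large collection of counts \cite{tda}. Kifer et al.\ \cite{kifer} explained what this protection means for a respondent. They translated the parameters of differential privacy \cite{dmns}, zero-concentrated differential privacy (zCDP) \cite{zcdp} and Gaussian differential privacy (GDP) \cite{gdp} into limits on the hypothesis tests and posterior beliefs of an attacker with one target.

A statistical agency is responsible for all of its respondents at once, and it draws the noise only once. It therefore needs to know how many people the published tables expose. A single-person bound $g$ on the success probability of an attack shows that at most $ng$ of $n$ people are exposed in expectation. It cannot distinguish a release that always exposes a fraction $g$ from one that exposes everybody with probability $g$. Nor does it cover the \emph{invariants}, which are statistics published without noise and which were left for future work in \cite{kifer}.

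This paper addresses both issues with one inequality. It applies to independent records and to releases made of noisy sums, interleaved with arbitrary exact messages that have $K$ possible values in total. We develop it from three viewpoints.
\begin{itemize}
\item \emph{A product rule.} For any attack with a nonnegative payoff per person, the expected product of the payoffs is at most $K$ times the product of the single-person values (Theorem \ref{thm:main}). When the noise is continuous and the queries depend only on the messages, these values are those of GDP, and the bound is sharp. For unrestricted adaptivity, or for discrete noise, they are the values allowed by the moment inequalities of zCDP.
\item \emph{Guessing semantics.} If the single-person success bound is $g$, then an attacker succeeds against a fraction $q\geq g$ of the population with probability at most $Ke^{-n\,\kl(q\|g)}$ (Theorem \ref{thm:hits}). In particular, exact statistics of $o(n)$ bits do not change the asymptotic guarantee, whatever function of the data they are.
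\item \emph{Bayesian semantics.} With probability $1-\beta$, at most $2(n\delta+\log(K/\beta))$ people have a posterior-to-posterior ratio of $e^{\epsilon+2}$ or more, where $(\epsilon,\delta)$ lies on the single-person curve (Theorem \ref{thm:breach}). We also bound the posterior of the whole dataset, and we extend the guessing bound to priors with limited dependence, such as dependence within households.
\end{itemize}

It is natural to try to derive such statements from the privacy definitions, as can be done for pure differential privacy \cite{snj}. For the Gaussian curve this is impossible. There is a mechanism that has exactly the privacy-loss random variables of a Gaussian noisy-sum release and yet reveals all $n$ records with probability $e^{-O(\log^2 n)}$. There is also a Gaussian mechanism with a non-additive query that reveals all $n$ records almost always, once about $\sqrt n$ exact bits (up to logarithmic factors) have been published. Noisy sums are thus safer than their privacy parameters can certify.

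Section \ref{sec:informal} describes the difficulty informally, and Section \ref{sec:notation} fixes notation. Section \ref{sec:main} states the product theorem. Sections \ref{sec:guess} and \ref{sec:bayes} derive the guessing and Bayesian semantics, and Section \ref{sec:limits} gives the counterexamples. Section \ref{sec:census} evaluates the bounds at the Census production settings. Related work and conclusions are in Sections \ref{sec:related} and \ref{sec:conc}. Proofs are in the appendices.

\section{Informal Introduction to Population-Level Semantics}\label{sec:informal}

Let each of $n$ people hold an independent fair bit $x_i\in\{-1,1\}$. Suppose first that the curator publishes $y_i=ax_i+Z_i$ for every $i$, where $a>0$ and the $Z_i$ are independent standard normal variables. We call this the \emph{separate release}. The best guess for each bit is right with probability $\Phi(a)$, and these events are independent. All $n$ guesses are right with probability $\Phi(a)^n$.

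In real tables, many people share each draw of noise. The extreme case is one total, $y=a\sum_ix_i+Z$. The standard way to analyze person $i$ is to give the attacker every other record, which leaves the observation $ax_i+Z$. Whenever $|Z|<a$, all $n$ of these hypothetical attackers are right simultaneously. The standard analysis therefore gives no bound that decays with $n$.

A real attacker does not know the other bits, and they obscure the target's bit. Sharing noise thus has two opposing effects: it can correlate the attacker's successes, and it makes each success harder. For the probability of guessing everyone correctly, we show that the second effect always compensates for the first. No fixed pattern of overlapping sums does better than the separate release with the same sensitivity per person.

An exponentially small failure probability also lets us account for invariants. An attacker who is not told an exact statistic with $K$ values can guess it and be right with probability $1/K$. If an outcome has probability much smaller than $1/K$ under every attack, it remains unlikely after the statistic is published.

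\section{Notation}\label{sec:notation}

Person $i\in\{1,\dots,n\}$ has a record in a finite set $\rec_i$. A dataset is $x=(x_1,\dots,x_n)$, and $X$ is a random dataset with prior $\pi$. Except in Section \ref{sec:dep}, the records are independent, with arbitrary and possibly different laws $\pi_i$. A record known to the attacker has a point-mass prior. We call $r\in\rec_i$ \emph{possible} if $P(X_i=r)>0$. The set $\rec_i$ may contain other records, which serve as points of reference.

Probabilities are taken over $X$ and the release, so the prior is assumed to describe the data. The attacker need not know it or act optimally. All maps are assumed measurable, and logarithms are natural. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $z_+=\max(z,0)$, and $\kl(q\|g)=q\log\frac qg+(1-q)\log\frac{1-q}{1-g}$.

The superscripts $\tG$ and $\tZ$ mark quantities associated with GDP and zCDP. For $\rho>0$, the two level-versus-power curves are
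\[
g^{\tG}_\rho(\ell)=\Phi\big(\Phi^{-1}(\ell)+\sqrt{2\rho}\big),\qquad
g^{\tZ}_\rho(\ell)=\exp\Big(-\big(\sqrt{\log(1/\ell)}-\sqrt\rho\big)_+^2\Big),
\]
and we also put $g^{\tG}_0(\ell)=\ell$. The two $(\epsilon,\delta)$ curves are
\[
\delta^{\tG}_\rho(\epsilon)=\max_{0\le\ell\le1}\big(g^{\tG}_\rho(\ell)-e^\epsilon\ell\big),\qquad
\delta^{\tZ}_\rho(\epsilon)=\exp\big(-(\epsilon-\rho)_+^2/(4\rho)\big).
\]

\section{Additive Gaussian Releases and the Product Theorem}\label{sec:main}

\subsection{Releases}

\begin{definition}[Additive Gaussian release]\label{def:release}
A release has rounds $t=1,\dots,T$. In round $t$ the curator first publishes a \emph{message} $m_t$, which is an arbitrary randomized function of the dataset and of everything published so far. The curator then publishes
\[
y_t=\sum_{i=1}^n v_{t,i}(x_i)+Z_t .
\]
The contributions $v_{t,i}:\rec_i\to\R$ and the scale $\sigma_t>0$ are functions of $(m_1,\dots,m_t,y_1,\dots,y_{t-1})$. The noise $Z_t$ is drawn afresh. In the \emph{continuous} case it is $N(0,\sigma_t^2)$. In the \emph{discrete} case it has mass proportional to $e^{-k^2/(2\sigma_t^2)}$ at each integer $k$, and possible records have integer contributions.

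The sequence $m=(m_1,\dots,m_T)$ lies in a fixed set of size $K$, and the output is $\omega=(m,y)$. The release has \emph{budgets} $\rho_i(r,r')$ if, for every such $m$, every $y$, every $i$ and all $r,r'\in\rec_i$,
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\frac{(v_{t,i}(r)-v_{t,i}(r'))^2}{2\sigma_t^2}\le\rho_i(r,r').
\end{equation}
The release is \emph{planned} if the noise is continuous and all $v_{t,i}$ and $\sigma_t$ depend on the messages only.
\end{definition}

Inequality \eqref{eq:budget} is the usual zCDP accounting for the noisy answers. The messages need not satisfy any privacy definition, and $K=1$ when there are none. A vector query is treated as several rounds.

We summarize the budgets by two positive numbers. The release has \emph{diameter} $\rho$ if $\rho_i(r,r')\le\rho$ for all $i$ and all possible $r,r'$. It has \emph{radius} $\tau$ if each person has a reference record $\bot\in\rec_i$ with $\rho_i(r,\bot)\le\tau$ for all possible $r$. These correspond to bounded and unbounded neighbors. One may always take $\tau=\rho$. Since only possible records count, both numbers shrink when the attacker already knows some attributes, as in the per-attribute analysis of \cite{kifer}.

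\begin{example}
The noisy person counts of the TopDown Algorithm \cite{tda}, preceded by the exact state totals, form a discrete release. Full-batch noisy gradient descent with clipped gradients is a continuous, fully adaptive release. An algorithm that repeatedly selects a table and a noise scale from a finite list, and measures that table with continuous noise, is planned once its selections are treated as messages. This is so even if the selections depend on earlier answers or on the confidential data.
\end{example}

\subsection{Attacks and Single-Person Values}

An action against person $i$ is described by its payoff function $u:\rec_i\to[0,\infty)$, where $u(r)$ is the payoff if the true record is $r$. For example, the claim that $X_i\in S$ has payoff $\one_S$. The available actions form a nonempty bounded set $U_i$ of such functions, called a \emph{menu}.

An \emph{attack} chooses each $u_i\in U_i$ as a function of $\omega$ and $X_1,\dots,X_{i-1}$. That is, we even let the attacker learn each true record after acting on it, in an order fixed in advance. Randomized attacks are covered by conditioning on their coins.

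If the likelihoods of the records of person $i$ are $z=(z_r)_{r\in\rec_i}$, then the best action earns
\[
V_i(z)=\sup_{u\in U_i}\sum_{r}\pi_i(r)u(r)z_r .
\]

\begin{definition}[Single-person values]\label{def:value}
Let $(F_r)_{r\in\rec_i}$ be nonnegative functions on a $\sigma$-finite measure space.
\begin{itemize}
\item The family is \emph{$\tG$-admissible} if $\int F_r=1$ and $\int\phi F_r\le g^{\tG}_{\rho_i(r,r')}\big(\int\phi F_{r'}\big)$ for all $r,r'$ and all functions $0\le\phi\le1$.
\item It is \emph{$\tZ$-admissible} if $\int F_r\le1$ and $\int F_r^\alpha F_{r'}^{1-\alpha}\le e^{\alpha(\alpha-1)\rho_i(r,r')}$ for all $r,r'$ and $\alpha>1$. The integrand is $0$ where $F_r=0$, and $\infty$ where $F_r>0=F_{r'}$.
\end{itemize}
The values $w_i^{\tG}$ and $w_i^{\tZ}$ are the suprema of $\int V_i\big((F_r)_r\big)$ over the respective families.
\end{definition}

Thus $w_i^{\tG}$ is the best expected payoff against a GDP mechanism that is run on the record of person $i$ alone. The value $w_i^{\tZ}$ is the analogue for zCDP, except that the total masses may be smaller than one. The standard conversions that lead to $g^{\tZ}$ and $\delta^{\tZ}$ are unaffected by this relaxation.

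\subsection{The Product Theorem}

\begin{theorem}\label{thm:main}
Let the records be independent, and consider an additive Gaussian release with $K$ message sequences and budgets $\rho_i(r,r')$. For all menus and every attack,
\[
E\prod_{i=1}^n u_i(X_i)\le K\prod_{i=1}^n w_i^{\tZ}.
\]
If the release is planned, then also
\[
E\prod_{i=1}^n u_i(X_i)\le K\prod_{i=1}^n w_i^{\tG}.
\]
\end{theorem}

The bounds do not depend on the number of queries or on how they overlap.

\begin{remark}[Sharpness]
Suppose that every $\rec_i$ has two elements and that the menus are finite. By Blackwell's theorem for binary experiments (see \cite{gdp}), $w_i^{\tG}$ is attained by the pair $N(0,1)$, $N(\mu_i,1)$, where $\mu_i^2/2$ is the budget. Giving each person a separate noisy coordinate then attains $\prod_iw_i^{\tG}$. Hence, among planned releases without messages, separate coordinates are the most revealing for every product payoff. The factor $K$ is also needed. If the budgets are zero and the message lists $k$ of $n$ fair bits, then all bits are guessed with probability $2^k2^{-n}$.
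\end{remark}

The proof removes one person at a time. Let $F_r(y)$ be the likelihood-weighted payoff of the best attack on people $2,\dots,n$ when person $1$ has record $r$. It is built from Gaussian densities by taking sums and maxima. Post-processing invariance does not apply to maxima. However, sums and maxima both preserve a lower bound on the second derivative of the logarithm. Moreover, because the queries are additive, we can move the contribution of person $1$ along an entire line and still have a valid release for the others. These two facts show that the family $(F_r)$, suitably normalized, is admissible. So person $1$ remains protected even after outcomes are weighted by the attacker's success against everyone else.

\section{Guessing Semantics}\label{sec:guess}

Suppose the attack names a list $S_i\subseteq\rec_i$ for each person. Person $i$ is \emph{hit} if $X_i\in S_i$, and $H$ denotes the number of hits. The prior mass $\pi_i(S_i)$ plays the role of a significance level: it is the chance that the list would contain a fresh draw from the prior. Record reconstruction, attribute inference and membership inference all have this form.

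\begin{theorem}\label{thm:hits}
Let the records be independent, and consider an additive Gaussian release with $K$ message sequences and radius $\tau$. Suppose that $\pi_i(S_i)\le\ell$ always, where $0<\ell<1$. Put $g=g^{\tG}_\tau(\ell)$ if the release is planned, and $g=g^{\tZ}_\tau(\ell)$ otherwise. Then:
\begin{enumerate}
\item[(a)] for every fixed set $A$ of people, $P(\text{everyone in $A$ is hit})\le Kg^{|A|}$;
\item[(b)] for $g\le q\le 1$, $P(H\ge qn)\le Ke^{-n\,\kl(q\|g)}$;
\item[(c)] with probability at least $1-\beta$, $H\le ng+\sqrt{2ng\Lambda}+\frac23\Lambda$, where $\Lambda=\log(K/\beta)$.
\end{enumerate}
\end{theorem}

\begin{example}[Tightness]
Let each record be uniform on $k$ values. For each person, publish $\sqrt{2\tau}$ times the indicator vector of the record, plus standard normal noise. This release has radius $\tau$ about a reference record that contributes zero. The attacker lists the $\lfloor\ell k\rfloor$ largest coordinates. The hits are independent, and their probability tends to $g^{\tG}_\tau(\ell)$ as $k\to\infty$. So for planned releases neither the base in (a) nor the exponent in (b) can be improved. The base for general releases is asymptotically exact for hard targets, since the normal tail estimate gives $g^{\tZ}_\tau(\ell)/g^{\tG}_\tau(\ell)\to1$ as $\ell\to0$.
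\end{example}

\begin{remark}
Unlike under pure differential privacy, $H$ need not be stochastically dominated by the binomial distribution. Take two fair bits and $y=a(x_1+x_2)+Z$, and guess that both bits equal the sign of $y$. Both guesses are wrong with probability $\frac12\Phi(-2a)$. For large $a$ this is less than the binomial value $\Phi(-a)^2$.
\end{remark}

An attacker may prefer to look at the output first and then make claims only about the people who appear vulnerable. The next result allows lists of any size, including empty ones.

\begin{theorem}\label{thm:select}
Let the records be independent, and consider an additive Gaussian release with $K$ message sequences and diameter $\rho$. Fix $\epsilon_0\ge0$. Put $\delta=\delta^{\tG}_\rho(\epsilon_0)$ if the release is planned, and $\delta=\delta^{\tZ}_\rho(\epsilon_0)$ otherwise. For an arbitrary attack let $J=\sum_i\pi_i(S_i)$. Then for every $\kappa>0$,
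\[
E\Big[(1+\kappa)^H\exp\big(-\kappa(e^{\epsilon_0}J+n\delta)\big)\Big]\le K .
\]
\end{theorem}

Here $J$ is the expected number of hits if the same lists were checked against freshly drawn records. When $J$ is bounded by a constant $J_0$, the theorem says that $H$ obeys the Chernoff bound of a Poisson variable with mean $e^{\epsilon_0}J_0+n\delta$, up to the factor $K$.

\section{Bayesian Posterior-to-Posterior Semantics}\label{sec:bayes}

\subsection{The Number of Breaches}

The counterfactual world of \cite{kifer} redraws the record of person $i$ from the prior, conditionally on the other records. We compute the entire counterfactual output, including the messages, from the altered dataset. Anything that the invariants reveal about person $i$, alone or together with the noisy answers, then counts as privacy loss. With independent records the counterfactual posterior equals the prior. The posterior-to-posterior ratio at a possible record $r$ is therefore
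\[
B_i(r)=\frac{P(X_i=r\mid\omega)}{\pi_i(r)} .
\]
Let $N_\epsilon$ be the number of people whose true record has $B_i(X_i)\ge e^\epsilon$.

\begin{theorem}\label{thm:breach}
In the setting of Theorem \ref{thm:select}, let $\epsilon>\epsilon_0$ and $\kappa>0$ satisfy $\log(1+\kappa)>\kappa e^{\epsilon_0-\epsilon}$. With probability at least $1-\beta$,
\[
N_\epsilon\le\frac{\kappa n\delta+\log(K/\beta)}{\log(1+\kappa)-\kappa e^{\epsilon_0-\epsilon}} .
\]
In particular, $N_{\epsilon_0+2}\le2\big(n\delta+\log(K/\beta)\big)$ with probability at least $1-\beta$.
\end{theorem}

Arbitrary invariants admit no guarantee for every person, because a message can simply be someone's record. For fixed $\epsilon$, a message can expose a number of people proportional to $\log K$ in this way. Theorem \ref{thm:breach} shows that the bound on the number of breaches grows by no more than this order, even when the noisy queries are designed to exploit the invariants.

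The posterior of the whole dataset is controlled as well.

\begin{theorem}\label{thm:maxinfo}
Let the records be independent, and consider an additive Gaussian release with $K$ message sequences and radius $\tau$. Write $\pi(\cdot\mid\omega)$ for the posterior of $X$. With probability at least $1-\beta$,
\[
\log\frac{\pi(X\mid\omega)}{\pi(X)}\le\Big(\sqrt{n\tau}+\sqrt{\log(K/\beta)}\Big)^2 .
\]
\end{theorem}

\subsection{Priors with Limited Dependence}\label{sec:dep}

Now let the prior involve a latent population parameter $\Theta$, which affects the release only through $X$. Let $\pi_i(\cdot\mid X_{-i},\Theta)$ be the conditional law of $X_i$ given $\Theta$ and the other records. For constant $\Theta$ this is the resampling distribution of \cite{kifer}. Given lists $S_i(\omega)$, let $H_\ell$ count the people with
\[
X_i\in S_i(\omega)\quad\text{and}\quad\pi_i\big(S_i(\omega)\mid X_{-i},\Theta\big)\le\ell .
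\]
These are the correct claims that the rest of the population does not explain.

\begin{theorem}\label{thm:dep}
Suppose the people can be divided into $\chi$ fixed classes so that the records in each class are conditionally independent given $\Theta$ and the records outside that class. For an additive Gaussian release with $K$ message sequences and radius $\tau$, with $g$ as in Theorem \ref{thm:hits} and $g\le q\le1$,
\[
P(H_\ell\ge qn)\le Ke^{-n\,\kl(q\|g)/\chi}.
\]
\end{theorem}

The hypothesis holds when people live in known households of size at most $\chi$ that are independent given $\Theta$. It also holds for Markov random fields on graphs with chromatic number $\chi$. Some such hypothesis is necessary. Give weight $\ell$ to one binary dataset $x^*$ and weight $1-\ell$ to each of its $n$ neighbors, and normalize. Without any release, the lists $S_i=\{x_i^*\}$ achieve $H_\ell=n$ with probability at least $\ell/n$.

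\section{What the Privacy Definitions Cannot Provide}\label{sec:limits}

The privacy-loss random variable of a pair of neighboring datasets is the log-likelihood ratio of the output, with the output drawn under the first dataset. All the definitions studied in \cite{kifer} are conditions on the laws of these variables. In this section the records are independent fair bits.

\begin{theorem}\label{thm:plrv}
Fix $a>0$. There is a mechanism whose privacy-loss random variables have, for every pair of neighbors, the same laws as those of the separate release $y_i=ax_i+Z_i$, and from whose output all $n$ bits can be guessed with probability at least
\[
e^{-1}\,\Phi\Big(a-\frac{\log n}{2a}\Big)=e^{-O(\log^2n)} .
\]
For each $q<1$, the same attack guesses at least $qn$ bits with a probability that stays bounded away from zero as $n\to\infty$.
\end{theorem}

So GDP does not even imply that the fraction of correct guesses is usually at most $\Phi(a)+o(1)$ with probability tending to one. The next result shows that Gaussian noise is not enough either, if the query is not additive. It adapts a coding construction of Rogers et al.\ \cite{rrst}.

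\begin{theorem}\label{thm:code}
Fix $\rho>0$ and let $n\geq2$. There is a statistic $m(x)$ with $K$ values, where $\log K=O_\rho(\sqrt n\log^{3/2}n)$, and there are functions $f_m:\{-1,1\}^n\to\R^n$ with the following properties. Each $f_m$ has $L_2$ sensitivity at most $\sqrt{2\rho}$. For every $x$, the signs of $f_{m(x)}(x)+N(0,I)$ equal $x$ with probability at least $1-1/n$.
\end{theorem}

If the $f_m$ were additive with the same sensitivity, the release would be planned. It would have radius $\rho/4$ about the midpoint of each person's two contributions. Theorem \ref{thm:hits} would then bound the same probability by $K\Phi(\sqrt{\rho/2})^n=e^{-\Omega(n)}$.

\section{A Case Study at the 2020 Production Settings}\label{sec:census}

We use the budget allocation reported in \cite{tda,kifer}. The calculation is idealized in two ways. It assumes independent person records. It also covers only the noisy person queries and the state totals, leaving out the housing-unit queries and the invariants on housing units and group quarters.

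There are $n=331{,}449{,}281$ people in the 50 states and the District of Columbia. The 51 totals take at most $K=\binom{n+50}{50}$ values, so $\log K<833$. With $\beta=10^{-10}$ we have $\Lambda<857$.

Each person query is a histogram whose cells receive discrete Gaussian noise with $\sigma^2=1/\rho^*$, where $\rho^*$ is the share of the budget given to that query. It adds at most $\rho^*$ to the diameter and $\rho^*/2$ to the radius. In total, $\rho=2.56$ and $\tau=1.28$.

We also consider an attacker who knows everything except each person's block within the custom block group, which is Scenario A of \cite{kifer}. Only the block-level queries matter for this attacker. They receive $165/4099$ of the budget, so we may take $\rho=0.1031$ and $\tau=0.0516$. Here the reference record has the known contributions above the block level and contributes zero at the block level.

\begin{table}[h]
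\centering
\begin{tabular}{|l|c|c|c|}\hline
Unknown to the attacker & Level $\ell$ & Single-person bound $g^{\tZ}_\tau(\ell)$ & Bound on $H/n$\\\hline
Whole record & $10^{-6}$ & 0.00125 & 0.00134\\
 & $10^{-4}$ & 0.0267 & 0.0271\\
 & $10^{-3}$ & 0.1064 & 0.1072\\\hline
Block within block group & 0.01 & 0.0252 & 0.0256\\
 & 0.05 & 0.1043 & 0.1050\\
 & 0.10 & 0.1893 & 0.1903\\\hline
\end{tabular}
\caption{The third column bounds the chance of hitting one person when no invariants are published. The fourth, from Theorem \ref{thm:hits}(c), bounds the realized fraction of hits with the state totals published, except with probability $10^{-10}$. Entries are rounded up.}\label{tab:census}
\end{table}

Table \ref{tab:census} shows that the single-person numbers hold for the realized population almost unchanged. For the Bayesian semantics we apply Theorem \ref{thm:breach} with $\kappa=3$ and $\beta=10^{-10}$. Taking $\epsilon_0=15$, fewer than $1{,}200$ people have a whole-record ratio of $e^{17}$ or more. The second attacker already knows the state totals, so $K=1$. Taking $\epsilon_0=3$, at most $25$ people have a ratio of $e^5$ or more for their block.

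\section{Related Work}\label{sec:related}

Posterior-to-posterior semantics were formalized by Kasiviswanathan and Smith \cite{ks} and extended to zCDP by Kifer et al.\ \cite{kifer}. Su et al.\ \cite{ssw} compute the single-person privacy curves of the Census noise accurately. The case $n=K=1$ of Theorem \ref{thm:hits} is known. The bound $g^{\tZ}$ is due to Balle et al.\ \cite{bch}, and the argument for $g^{\tG}$ is due to Hayes et al.\ \cite{hmb}. We reuse their arguments to evaluate the single-person values.

The closest results for many people come from auditing with one run. Steinke et al.\ \cite{snj} prove binomial domination under pure differential privacy, with an additive correction under approximate differential privacy. Mahloujifar et al.\ \cite{mmc} give bounds under $f$-DP, and Swanberg et al.\ \cite{swanberg} treat non-uniform priors and multiple targets. These bounds use only the privacy definition. By Theorem \ref{thm:plrv}, no bound of that kind can give exponential tails for the Gaussian curve. Interference between people in such audits is studied in \cite{ksl,xww}. Theorem \ref{thm:main} uses the form of the mechanism and allows arbitrary interference.

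Theorem \ref{thm:maxinfo} is a bound on max-information. Dwork et al.\ \cite{dfh} introduced this quantity for adaptive data analysis and bounded it for pure differential privacy and for short outputs. Our treatment of messages is their description-length argument. Rogers et al.\ \cite{rrst} handled approximate differential privacy under product distributions, and showed that the bound can fail when a short message comes first. Bun and Steinke \cite{zcdp} bounded mutual information under zCDP. For Gaussian sums, our results show that the order of messages and noisy answers does not matter.

Several frameworks accommodate invariants by restricting, or conditioning on, the datasets that agree with them \cite{blowfish,gm,srs,ca,bgm}. They describe protection relative to what the invariants already reveal, and Bailie et al.\ \cite{bgm} identify the effect on disclosure risk as an open direction. We count the disclosure from the invariants and the noisy answers together, and we bound the number of people affected rather than the loss of each one.

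Using semi-log-convexity in place of a Gaussian mixture representation is an idea from Eldan and Lee \cite{el}. Lemma \ref{lem:shift} combines it with a standard Stein-type comparison and an isoperimetric differential inequality in the style of Bakry and Ledoux \cite{bl}. The inequality for shifted discrete Gaussians appears in Canonne et al.\ \cite{cks}. The passage from product bounds to Chernoff bounds follows Panconesi and Srinivasan \cite{ps}, and the coloring argument follows Janson \cite{janson}.

\section{Conclusions}\label{sec:conc}

For Gaussian noisy sums and independent records, single-person guarantees multiply. They therefore describe the realized population with exponentially small failure probability, and they tolerate short exact statistics of any form. These properties come from the mechanism and cannot be read from its privacy-loss random variables. An agency that reports only a privacy curve leaves them out.

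Two questions remain open. We do not know whether the exact Gaussian curve holds in Theorem \ref{thm:hits} under unrestricted adaptivity, where we have proved the bound with $g^{\tZ}$. We also do not know whether there is a product rule that retains the amplification obtained from subsampling.

\begin{thebibliography}{99}\small

\bibitem{tda} J. M. Abowd et al. The 2020 Census Disclosure Avoidance System TopDown Algorithm. \emph{Harvard Data Science Review}, Special Issue 2, 2022.

\bibitem{bgm} J. Bailie, R. Gong, and X.-L. Meng. A refreshment stirred, not shaken: Invariant-preserving deployments of differential privacy for the U.S. Decennial Census. arXiv:2501.08449.

\bibitem{bl} D. Bakry and M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Inventiones Mathematicae}, 123, 1996.

\bibitem{bch} B. Balle, G. Cherubin, and J. Hayes. Reconstructing training data with informed adversaries. In \emph{IEEE Symposium on Security and Privacy}, 2022.

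\bibitem{zcdp} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem{cks} C. Canonne, G. Kamath, and T. Steinke. The discrete Gaussian for differential privacy. In \emph{NeurIPS}, 2020.

\bibitem{ca} Y. H. Cho and J. Awan. Formal privacy guarantees with invariant statistics. arXiv:2410.17468.

\bibitem{gdp} J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B}, 84, 2022.

\bibitem{dfh} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NeurIPS}, 2015.

\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{el} R. Eldan and J. R. Lee. Regularization under diffusion and anticoncentration of the information content. \emph{Duke Mathematical Journal}, 167, 2018.

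\bibitem{gm} R. Gong and X.-L. Meng. Congenial differential privacy under mandated disclosure. arXiv:2008.10202.

\bibitem{hmb} J. Hayes, S. Mahloujifar, and B. Balle. Bounding training data reconstruction in DP-SGD. In \emph{NeurIPS}, 2023.

\bibitem{blowfish} X. He, A. Machanavajjhala, and B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. In \emph{SIGMOD}, 2014.

\bibitem{janson} S. Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures \& Algorithms}, 24, 2004.

\bibitem{ks} S. P. Kasiviswanathan and A. Smith. On the `semantics' of differential privacy: A Bayesian formulation. \emph{Journal of Privacy and Confidentiality}, 6, 2014.

\bibitem{ksl} A. Keinan, M. Shenfeld, and K. Ligett. How well can differential privacy be audited in one run? Preprint, 2025.

\bibitem{kifer} D. Kifer, J. M. Abowd, R. Ashmead, R. Cumings-Menon, P. Leclerc, A. Machanavajjhala, W. Sexton, and P. Zhuravlev. Bayesian and frequentist semantics for common variations of differential privacy: Applications to the 2020 Census. arXiv:2209.03310.

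\bibitem{mmc} S. Mahloujifar, L. Melis, and K. Chaudhuri. Auditing $f$-differential privacy in one run. In \emph{ICML}, 2025.

\bibitem{ps} A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds. \emph{SIAM Journal on Computing}, 26, 1997.

\bibitem{rrst} R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In \emph{FOCS}, 2016.

\bibitem{srs} J. Seeman, M. Reimherr, and A. Slavkovi\'c. Formal privacy for partially private data. arXiv:2204.01102.

\bibitem{snj} T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. In \emph{NeurIPS}, 2023.

\bibitem{ssw} B. Su, W. Su, and C. Wang. A sieve-accelerated quadrature method for exact privacy accounting in the 2020 U.S. Decennial Census. arXiv:2606.29835.

\bibitem{swanberg} M. Swanberg, M. S. M. S. Annamalai, J. Hayes, B. Balle, and A. Smith. Beyond the worst case: Extending differential privacy guarantees to realistic adversaries. Preprint, 2025.

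\bibitem{xww} Z. Xiang, T. Wang, and D. Wang. Privacy audit as bits transmission: (Im)possibilities for audit by one run. In \emph{USENIX Security}, 2025.

\end{thebibliography}

\appendix

\section{Proofs from Section \ref{sec:main}}

For a nonnegative table $Q$ on $\rec_j\times\dots\times\rec_n$, define $\V_j(Q)$ by downward recursion. When $j=n+1$ the table is a single number, and $\V_{n+1}(Q)=Q$. For $j\le n$,
\[
\V_j(Q)=V_j\Big(\big(\V_{j+1}(Q(r,\cdot))\big)_{r\in\rec_j}\Big).
\]

\begin{lemma}\label{lem:op}
Each $\V_j$ is continuous, nondecreasing in every entry, and positively homogeneous. For tables $Q,Q'$ and $0<\theta<1$, with entrywise products and powers,
\[
\V_j\big(Q^{1-\theta}Q'^{\,\theta}\big)\le\V_j(Q)^{1-\theta}\,\V_j(Q')^{\theta}.
\]
\end{lemma}

\begin{proof}
A linear functional with nonnegative coefficients is monotone and homogeneous, and it satisfies the displayed inequality by H\"older's inequality. These three properties pass to suprema, so each $V_i$ has them. It is Lipschitz because its menu is bounded. All four properties pass through the recursion. For the inequality, apply it first to $\V_{j+1}$, then use the monotonicity of $V_j$, and then apply it to $V_j$.
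\end{proof}

The next lemma says that a translate of a semi-log-convex density is at least as hard to detect as a translate of a Gaussian density.

\begin{lemma}\label{lem:shift}
Let $F(y)=e^{h(y)-\|y\|^2/2}$ be a probability density on $\R^T$, where $h$ is convex and Lipschitz. For every $b\in\R^T$ and every function $0\le\phi\le1$,
\[
\int\phi(y)F(y-b)\,dy\le\Phi\Big(\Phi^{-1}\Big(\int\phi F\Big)+\|b\|\Big).
\]
\end{lemma}

\begin{proof}
Convolving $h$ with a smooth probability kernel of small support preserves convexity, makes the first two derivatives bounded, and changes $h$ by a uniformly small amount. The renormalized densities converge to $F$ in $L_1$, and the conclusion passes to this limit. So assume that $h$ is smooth with bounded first and second derivatives. Assume also that $b\ne0$, and write $\partial$ for the derivative in the direction $\nu=b/\|b\|$.

Let $\xi=-\partial\log F=\langle y,\nu\rangle-\partial h$. By convexity, $\partial\xi\le1$. Regard $\xi$ as a random variable under $F$. It is integrable because $F$ has Gaussian tails. If $\psi$ is smooth and nondecreasing, with $\psi$ and $\psi'$ bounded, integration by parts gives
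\begin{equation}\label{eq:stein}
E[\xi\psi(\xi)]=-\int\psi(\xi)\,\partial F=E[\psi'(\xi)\,\partial\xi]\le E\psi'(\xi).
\end{equation}

Fix $c\in\R$, let $Z$ be standard normal, and put $f_t(z)=E\big(e^{-t}z+\sqrt{1-e^{-2t}}\,Z-c\big)_+$. For $t>0$ the function $f_t$ is smooth and convex, its first two derivatives are bounded, and it solves the Ornstein--Uhlenbeck equation $\frac{d}{dt}f_t=f_t''-zf_t'$. By \eqref{eq:stein} with $\psi=f_t'$, the quantity $Ef_t(\xi)$ is nondecreasing in $t$. Letting $t\to0$ and $t\to\infty$ yields
\begin{equation}\label{eq:cx}
E(\xi-c)_+\le E(Z-c)_+=\varphi(c)-c\,\Phi(-c).
\end{equation}

Now let $a(s)=\int\phi(y)F(y-s\nu)\,dy$. The claim is trivial if $\phi=0$ almost everywhere or $\phi=1$ almost everywhere. Otherwise $0<a(s)<1$ for all $s$, since $F>0$. Differentiating under the integral, we have for every $c$
\[
a'(s)=\int\phi(y+s\nu)\,\xi(y)F(y)\,dy\le E(\xi-c)_++c\,a(s).
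\]
Choose $c=-\Phi^{-1}(a(s))$ and apply \eqref{eq:cx}. This gives $a'(s)\le\varphi(\Phi^{-1}(a(s)))$, that is, $\frac{d}{ds}\Phi^{-1}(a(s))\le1$. Integrate from $0$ to $\|b\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $dy$ denote Lebesgue measure in the continuous case and counting measure on the integer lattice in the discrete case. For real $z$ put $\gamma_\sigma(z)=e^{-z^2/(2\sigma^2)}/C_\sigma$, where $C_\sigma$ is the normalizing constant of the noise. For every real $c$,
\begin{equation}\label{eq:mass}
\int\gamma_\sigma(z-c)\,dz\le1 .
\end{equation}
In the continuous case this is an equality. In the discrete case Poisson summation gives
\[
\sum_{k\in\Z}e^{-(k-c)^2/(2\sigma^2)}=\sqrt{2\pi}\,\sigma\sum_{k\in\Z}e^{-2\pi^2\sigma^2k^2}\cos(2\pi kc),
\]
which is largest at $c=0$.

\medskip\noindent\emph{Step 1: removing the attack and the messages.}
Let $p(m,y\mid x)$ be the density of the output. Then
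\[
E\prod_iu_i(X_i)=\sum_m\int\sum_{x_1}\pi_1(x_1)u_1(x_1)\cdots\sum_{x_n}\pi_n(x_n)u_n(x_n)\,p(m,y\mid x)\,dy .
\]
Only datasets of possible records contribute. For these, $p(m,y\mid x)$ is a product of noise densities and of conditional probabilities of messages, and the latter are at most one. Each $u_i$ is an element of $U_i$ that does not depend on $x_i,\dots,x_n$. Bounding the sums from the innermost outwards, we get
\[
E\prod_iu_i(X_i)\le\sum_m\int\V_1\Big(x\mapsto\prod_t\gamma_{\sigma_t}\Big(y_t-\sum_iv_{t,i}(x_i)\Big)\Big)\,dy .
\]
It suffices to bound each of the $K$ terms by the appropriate product of values. Fix $m$. From now on $v_{t,i}$ and $\sigma_t$ are functions of $y_1,\dots,y_{t-1}$ that satisfy \eqref{eq:budget} for every $y$.

\medskip\noindent\emph{Step 2: general releases.}
An \emph{offset} is a sequence $c=(c_1,\dots,c_T)$ in which $c_t$ is a real-valued function of $y_1,\dots,y_{t-1}$. Define
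\[
G_j^c(y)=\V_j\Big((x_j,\dots,x_n)\mapsto\prod_t\gamma_{\sigma_t}\Big(y_t-c_t-\sum_{i\ge j}v_{t,i}(x_i)\Big)\Big).
\]
We prove by downward induction on $j$ that
\begin{equation}\label{eq:ind}
\int G_j^c\,dy\le\prod_{i\ge j}w_i^{\tZ}\qquad\text{for every offset }c .
\end{equation}
The case $j=1$, $c=0$ is the required bound. For $j=n+1$, integrate out $y_T,y_{T-1},\dots,y_1$ in this order and use \eqref{eq:mass} each time.

Assume \eqref{eq:ind} for $j+1$. Put $W=\prod_{i>j}w_i^{\tZ}$ and fix an offset $c$. For $r\in\rec_j$, the sequence $v_j(r)=(v_{t,j}(r))_t$ is itself an offset. Let $F_r=G_{j+1}^{\,c+v_j(r)}$. Then $G_j^c=V_j((F_r)_r)$ and $\int F_r\le W$.

Fix $r,r'\in\rec_j$. For every real $s$, the sequence
\[
c(s)=c+(1-s)\,v_j(r')+s\,v_j(r)
\]
is an offset. Fix $y$, and let $Q_s$ be the table on $\rec_{j+1}\times\dots\times\rec_n$ that appears in the definition of $G_{j+1}^{c(s)}(y)$. The logarithm of each entry of $Q_s$ is a polynomial in $s$ of degree at most two, with coefficient of $s^2$ equal to $-D$, where
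\[
D=\sum_t\frac{(v_{t,j}(r)-v_{t,j}(r'))^2}{2\sigma_t^2}\le\rho_j(r,r').
\]
Hence, for $\alpha>1$, we have the entrywise identity
\[
Q_1=e^{(\alpha-1)D}\,Q_0^{1-1/\alpha}\,Q_\alpha^{1/\alpha}.
\]
Apply $\V_{j+1}$, use Lemma \ref{lem:op}, and raise to the power $\alpha$. This gives
\[
F_r(y)^\alpha\le e^{\alpha(\alpha-1)\rho_j(r,r')}\,F_{r'}(y)^{\alpha-1}\,G_{j+1}^{c(\alpha)}(y).
\]
The induction hypothesis applies to the offset $c(\alpha)$, although it need not correspond to any record. Therefore
\[
\int F_r^\alpha F_{r'}^{1-\alpha}\,dy\le e^{\alpha(\alpha-1)\rho_j(r,r')}\,W .
\]
If $W>0$, the family $(F_r/W)_r$ is thus $\tZ$-admissible, and homogeneity gives $\int G_j^c\le Ww_j^{\tZ}$. If $W=0$, all $F_r$ vanish almost everywhere, and so does $G_j^c$. This proves \eqref{eq:ind}.

\medskip\noindent\emph{Step 3: planned releases.}
With $m$ fixed, $v_{t,i}$ and $\sigma_t$ no longer depend on $y$. Rescale each $y_t$ by $\sigma_t$, which does not change the integral in Step 1. Put $b_i(r)=(v_{t,i}(r)/\sigma_t)_t\in\R^T$, so that $\|b_i(r)-b_i(r')\|\le\sqrt{2\rho_i(r,r')}$. With $\varphi_T$ the standard normal density on $\R^T$, define
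\[
G_j(y)=\V_j\Big((x_j,\dots,x_n)\mapsto\varphi_T\Big(y-\sum_{i\ge j}b_i(x_i)\Big)\Big).
\]
Then $\int G_{n+1}=1$ and $G_j(y)=V_j\big((G_{j+1}(y-b_j(r)))_r\big)$. It suffices to show that $\int G_j\le w_j^{\tG}\int G_{j+1}$.

For $x=(x_{j+1},\dots,x_n)$ write $b_x=\sum_{i>j}b_i(x_i)$. By homogeneity,
\[
e^{\|y\|^2/2}G_{j+1}(y)=\V_{j+1}\big(x\mapsto\varphi_T(b_x)e^{\langle y,b_x\rangle}\big).
\]
By monotonicity and homogeneity, the values of this function at $y$ and $y'$ are within a factor $e^{L\|y-y'\|}$ of each other, where $L=\max_x\|b_x\|$. If it vanishes identically there is nothing to prove. Otherwise it is positive, and its logarithm is Lipschitz. The logarithm is also convex, by Lemma \ref{lem:op}.

So Lemma \ref{lem:shift} applies to $F=G_{j+1}/\int G_{j+1}$. Using it with $b=b_j(r)-b_j(r')$ and a translated test function shows that the family $(F(\cdot-b_j(r)))_r$ is $\tG$-admissible. Homogeneity now gives $\int G_j\le w_j^{\tG}\int G_{j+1}$.
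\end{proof}

\section{Proofs from Section \ref{sec:guess}}

\begin{lemma}\label{lem:holder}
Suppose the release has radius $\tau$, and let $\alpha>1$. If every $u\in U_i$ satisfies $\sum_r\pi_i(r)u(r)^{\alpha/(\alpha-1)}\le\ell$, then $w_i^{\tZ}\le\ell^{1-1/\alpha}e^{(\alpha-1)\tau}$.
\end{lemma}

\begin{proof}
By H\"older's inequality, $V_i(z)\le\ell^{1-1/\alpha}\big(\sum_r\pi_i(r)z_r^\alpha\big)^{1/\alpha}$. Let $(F_r)$ be $\tZ$-admissible. For possible $r$, the function $F_r$ vanishes almost everywhere on the set where $F_\bot=0$. A second use of H\"older's inequality gives
\[
\int\Big(\sum_r\pi_i(r)F_r^\alpha\Big)^{1/\alpha}
\le\Big(\sum_r\pi_i(r)\int F_r^\alpha F_\bot^{1-\alpha}\Big)^{1/\alpha}\Big(\int F_\bot\Big)^{1-1/\alpha}
\le e^{(\alpha-1)\tau}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hits}]
For $i\notin A$ use the menu containing only the constant $1$, whose values are at most one. For $i\in A$ use the finite menu $\{\one_S:\pi_i(S)\le\ell\}$. By Theorem \ref{thm:main}, part (a) follows once we bound the values of this menu.

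If $\log(1/\ell)>\tau$, Lemma \ref{lem:holder} with $\alpha=\sqrt{\log(1/\ell)/\tau}$ gives $w_i^{\tZ}\le g^{\tZ}_\tau(\ell)$. Otherwise $g^{\tZ}_\tau(\ell)=1$ and this bound is trivial.

For a $\tG$-admissible family, let $S(y)$ be a maximizing list at the point $y$, and put $a_r=\int\one[r\in S(y)]F_\bot(y)\,dy$. Then $\sum_r\pi_i(r)a_r\le\ell$. Since $g^{\tG}_\tau$ is concave and nondecreasing,
\[
\int V_i\big((F_r)_r\big)=\sum_r\pi_i(r)\int\one[r\in S(y)]F_r(y)\,dy\le\sum_r\pi_i(r)\,g^{\tG}_\tau(a_r)\le g^{\tG}_\tau(\ell).
\]
This proves (a).

For $\kappa\ge0$, expanding the product over people and using (a) gives
\begin{equation}\label{eq:mgf}
E(1+\kappa)^H=\sum_A\kappa^{|A|}P(\text{everyone in $A$ is hit})\le K(1+\kappa g)^n .
\end{equation}
Part (b) follows from Markov's inequality and the identity $\inf_{\kappa\ge0}(1+\kappa g)(1+\kappa)^{-q}=e^{-\kl(q\|g)}$.

For (c), let $s=\sqrt{2g\Lambda/n}+2\Lambda/(3n)$. If $g+s>1$ the claim is trivial. Otherwise the standard estimate $\kl(g+s\|g)\ge s^2/(2g+2s/3)$ gives $n\,\kl(g+s\|g)\ge\Lambda$, and we apply (b).
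\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
Put $c=e^{\epsilon_0}$. Let the menu of person $i$ consist of the functions
\[
u_S(r)=(1+\kappa\one_S(r))\,e^{-\kappa c\,\pi_i(S)},\qquad S\subseteq\rec_i .
\]
The product of the payoffs is $(1+\kappa)^He^{-\kappa cJ}$. By Theorem \ref{thm:main}, it suffices to show that the relevant value of each menu is at most $1+\kappa\delta\le e^{\kappa\delta}$.

Since $e^{-s}\le1/(1+s)$ for $s\geq0$,
\[
u_S(r)\le1+\kappa\,\frac{\one_S(r)-c\,\pi_i(S)}{1+\kappa c\,\pi_i(S)} .
\]
Write $\bar z=\sum_r\pi_i(r)z_r$. Multiplying by $\pi_i(r)z_r$ and summing over $r$, we obtain
\[
V_i(z)\le\bar z+\kappa\sum_r\pi_i(r)(z_r-c\bar z)_+\le\bar z+\kappa\sum_{r,r'}\pi_i(r)\pi_i(r')(z_r-cz_{r'})_+ .
\]
It remains to check that $\int(F_r-cF_{r'})_+\le\delta$ for possible $r,r'$. For a $\tG$-admissible family, apply the definition with $\phi=\one[F_r>cF_{r'}]$. For a $\tZ$-admissible family the bound is trivial if $\epsilon_0\le\rho$. Otherwise take $\alpha=(\epsilon_0+\rho)/(2\rho)>1$ in
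\[
\int(F_r-cF_{r'})_+\le c^{1-\alpha}\int F_r^\alpha F_{r'}^{1-\alpha}\le e^{(\alpha-1)(\alpha\rho-\epsilon_0)}=\delta^{\tZ}_\rho(\epsilon_0).\qedhere
\]
\end{proof}

\section{Proofs from Section \ref{sec:bayes}}

\begin{proof}[Proof of Theorem \ref{thm:breach}]
Let $S_i$ be the set of possible records $r$ with $B_i(r)\ge e^\epsilon$. It depends only on $\omega$, and the number of hits is $N=N_\epsilon$. Put $\bar N=E[N\mid\omega]$. Then
\[
\bar N=\sum_iP(X_i\in S_i\mid\omega)\ge e^\epsilon J .
\]
Write $\lambda=\log(1+\kappa)$, $\eta=\kappa e^{\epsilon_0-\epsilon}<\lambda$ and $C=Ke^{\kappa n\delta}$. Since $\kappa e^{\epsilon_0}J\le\eta\bar N$, Theorem \ref{thm:select} gives $Ee^{\lambda N-\eta\bar N}\le C$. By Jensen's inequality conditionally on $\omega$, also $Ee^{(\lambda-\eta)\bar N}\le C$. Now
\[
(\lambda-\eta)N=\frac{\lambda-\eta}{\lambda}\,(\lambda N-\eta\bar N)+\frac\eta\lambda\,(\lambda-\eta)\bar N
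\]
is a convex combination of the two exponents. Hence $Ee^{(\lambda-\eta)N}\le C$, and Markov's inequality gives the first claim. For the second, take $\kappa=1$ and note that $\log2-e^{-2}>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:maxinfo}]
Fix $\alpha>1$. Let $U_i$ consist of the functions $u\ge0$ that vanish outside the possible records and satisfy $\sum_r\pi_i(r)u(r)^{\alpha/(\alpha-1)}\le1$. This menu is bounded, and $w_i^{\tZ}\le e^{(\alpha-1)\tau}$ by Lemma \ref{lem:holder}. Consider the attack given on possible records by
\[
u_i(r)=\Big(\frac{P(X_i=r\mid\omega,X_1,\dots,X_{i-1})}{\pi_i(r)}\Big)^{1-1/\alpha}.
\]
The product of its payoffs is $e^{(1-1/\alpha)I}$, where $I=\log\big(\pi(X\mid\omega)/\pi(X)\big)$. By Theorem \ref{thm:main} and Markov's inequality,
\[
P(I\ge z)\le K\exp\big((\alpha-1)n\tau-(1-1/\alpha)z\big).
\]
Take $z=(\sqrt{n\tau}+\sqrt{\log(K/\beta)})^2$ and $\alpha=\sqrt{z/(n\tau)}$. The right side becomes $Ke^{-(\sqrt z-\sqrt{n\tau})^2}=\beta$.
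\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dep}]
Fix a class $A$, and let $H_A$ be its contribution to $H_\ell$. Condition on $\Theta$ and on the records outside $A$. The conditional prior has independent records. Those outside $A$ are point masses, and for $i\in A$ the law of $X_i$ is almost surely $\pi_i(\cdot\mid X_{-i},\Theta)$.

Replace $S_i(\omega)$ by the empty list if $i\notin A$, or if its mass under this law exceeds $\ell$. The number of hits is then $H_A$. Apply Theorem \ref{thm:hits}(a) to the subsets of $A$, sum as in \eqref{eq:mgf}, and average over the conditioning. This gives $E(1+\kappa)^{H_A}\le K(1+\kappa g)^{|A|}$. By H\"older's inequality over the $\chi$ classes,
\[
E(1+\kappa)^{H_\ell/\chi}\le\prod_A\big(E(1+\kappa)^{H_A}\big)^{1/\chi}\le K(1+\kappa g)^{n/\chi}.
\]
Apply Markov's inequality and optimize over $\kappa$ as before.
\end{proof}

\section{Proofs from Section \ref{sec:limits}}

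\begin{proof}[Proof of Theorem \ref{thm:plrv}]
In the separate release, $|y_i|$ has the law of $|a+Z|$ for either value of $x_i$. Given $|y_i|=s$, the sign of $y_i$ equals $x_i$ with probability $1/(1+e^{-2as})$. The log-likelihood ratio of $x$ against its neighbor with bit $i$ flipped is $2ax_iy_i$.

The new mechanism draws one magnitude $R=|a+Z|$. Independently for each $i$ given $R$, it outputs $y_i^*=Rx_i$ with probability $1/(1+e^{-2aR})$, and $y_i^*=-Rx_i$ otherwise. Its log-likelihood ratio for flipping bit $i$ is $2ax_iy_i^*$. Given $x$, the variable $y_i^*$ has the same law as $y_i$, so the privacy-loss random variables have the same laws.

The attacker guesses the signs of the outputs. If $R\ge(\log n)/(2a)$, all guesses are right with conditional probability at least $(1+1/n)^{-n}\ge e^{-1}$. This gives the first claim. For the second, the event $1/(1+e^{-2aR})>q$ has a positive probability that does not depend on $n$. Conditionally on any such $R$, the law of large numbers shows that at least $qn$ guesses are right with probability tending to one.
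\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:code}]
Let $\mu=\sqrt{2\rho}$ and $d=\lceil2\sqrt{n\log n}/\mu\rceil$. Color $\{-1,1\}^n$ greedily so that distinct points of the same color are at Hamming distance more than $2d$. The number of colors is at most the size of a ball of radius $2d$, so $K\le(n+1)^{2d}$. Let $m(x)$ be the color of $x$, and define
\[
f_m(x)=\frac{\mu}{\sqrt n}\sum_{z:\,m(z)=m}\big(d-\mathrm{dist}(x,z)\big)_+\,z .
\]
Let $x,x'$ be neighbors. At most one point $z$ of color $m$ lies at distance less than $d$ from $x$ or from $x'$, since two such points would be within distance $2d-1$ of each other. The coefficient of that point changes by at most one, and $\|z\|=\sqrt n$. Hence $\|f_m(x)-f_m(x')\|\le\mu$.

Finally, $f_{m(x)}(x)=(\mu d/\sqrt n)\,x$, and $\mu d/\sqrt n\ge2\sqrt{\log n}$. Each noisy coordinate therefore has the wrong sign with probability at most $e^{-2\log n}=n^{-2}$. A union bound completes the proof.
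\end{proof}

\end{document}
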